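# LLE with a neighborhood representation of too low a dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** LLE with low-dimensional neighborhood representation (LDR-LLE) uses one integer $d$ both as the dimension of its output and as the rank to which it truncates each neighborhood. Its theory assumes that $d$ equals the dimension $m$ of the manifold, whereas a user who wants a picture takes $d=2$ whatever $m$ is. We determine what the algorithm computes when $d<m$, for $N$ random points on a closed manifold and $K$ nearest neighbors. There is a transition at $K\asymp N^{4/(m+4)}$. Below it, the truncation acts as the diffusion-map normalization with exponent $\alpha=d/m$. Above it, the truncation follows a tensor built from the Hessian of the density and the extrinsic curvature. At the transition, the limit is given by an average over the Gaussian orthogonal ensemble. In all three regimes we prove convergence of the eigenvalues and eigenvectors, for $N^{1/(m+1)+\gamma}\le K\le N^{1-\gamma}$ with any $\gamma>0$. We also construct an example in which crossing the transition, or bending the manifold arbitrarily little above it, replaces the output by an uncorrelated one.

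## 1. Introduction

Locally linear embedding (LLE; Roweis and Saul, 2000) expresses each input point as an affine combination of its neighbors, and looks for low-dimensional points that obey the same relations. Goldberg and Ritov (2008) observed that these relations record how the neighborhood is curved in the ambient space, which makes them unstable. Their algorithm, LDR-LLE, replaces each neighborhood by its best rank-$d$ approximation before computing the weights. They proved that the new weights are stable when the $(d+1)$-th singular value of the neighborhood is much smaller than the $d$-th.

They also pointed out that their weights, unlike those of LLE, depend on the requested output dimension. This raises a question. *What does LDR-LLE compute when it is asked for fewer dimensions than the manifold has?* In that case the leading $m$ singular values of each neighborhood are nearly equal. The algorithm has to choose $d$ directions out of $m$, and the choice is made by terms that are usually negligible.

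We show that the algorithm nevertheless has a deterministic limit, and we identify it. The weights remove the drift caused by the sampling density along the chosen directions and keep it along the others. When $K\ll N^{4/(m+4)}$, sampling noise chooses the directions, and the fraction $d/m$ of the drift is removed on average. The output dimension then plays the part of the normalization parameter of diffusion maps (Coifman and Lafon, 2006). When $K\gg N^{4/(m+4)}$, the density and the curvature choose the directions. The dependence on the ambient shape, which LDR-LLE was designed to remove, then returns.

Earlier asymptotic work treats the correct rank. Wu and Wu (2018) found the pointwise limits of regularized LLE. Malik et al. (2018) and Ting and Jordan (2018) related the weights truncated at rank $m$ to the Laplace–Beltrami operator. Malik et al. also studied the effect of a wrong rank on a local estimator of geodesic distance. Lin and Chen (2021) discussed output dimensions larger than $m$ for a related algorithm. We know of no limit theorem for LDR-LLE with $d<m$, even a pointwise one.

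Results for graph Laplacians do not cover this case. Spectral convergence is known for symmetric graphs (García Trillos et al., 2020; Calder and García Trillos, 2022), and pointwise convergence for directed nearest-neighbor graphs (Ting et al., 2010; Guérin et al., 2022). Here the matrix is not symmetric, the output consists of singular vectors, and the chosen subspaces can remain random in the limit. Our proof averages over these subspaces by constructing an approximate inverse. It remains valid below $K=N^{2/(m+2)}$, the usual threshold for pointwise consistency.

Section 2 recalls the algorithm, and Section 3 explains how the truncation chooses its subspace. Section 4 states the limit theorem and Section 5 gives the example. All proofs are in the Appendix.

## 2. Description of LDR-LLE

The input is $x_1,\dots,x_N\in\mathbb R^D$, together with integers $K>d$. A prime denotes transposition.

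1. Find the $K$ nearest neighbors $\eta_1,\dots,\eta_K$ of $x_i$, excluding $x_i$. Let $X_i$ be the $K\times D$ matrix with rows $\eta_j-x_i$.
2. Let $U_2$ consist of the last $K-d$ left singular vectors of $X_i$, and set
$$w_i=\frac{U_2U_2'\mathbf 1}{\mathbf 1'U_2U_2'\mathbf 1}.$$
Place these weights in row $i$ of an $N\times N$ matrix $W$, with zeros at non-neighbors.
3. Return the $N\times d$ matrix $Y$ that minimizes $\|(I-W)Y\|_F^2$ subject to $Y'\mathbf 1=0$ and $Y'Y=I$.

Thus $Y$ consists of the lowest $d$ eigenvectors of $(I-W)'(I-W)$ orthogonal to $\mathbf 1$. Ties between singular values may be broken by any fixed measurable rule that uses only the neighborhood.

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected manifold without boundary, of dimension $m>d\ge1$. The input points are independent and have a smooth positive density $p$ on $\mathcal M$. With $\omega_m$ the volume of the unit ball, put
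$$h=\Big(\frac{K}{N\omega_m}\Big)^{1/m},\qquad \bar r(x)=h\,p(x)^{-1/m},\qquad c_m=(m+2)(m+4).$$
The typical radius of the neighborhood of $x$ is $\bar r(x)$.

## 3. The subspace chosen by the truncation

For a symmetric matrix $B$, let $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ be its eigenvalues, and let $\mathrm{Top}_d(B)$ be the orthogonal projection onto its leading $d$ eigenvectors. Define
$$\mu_i=\tfrac1KX_i'\mathbf 1,\qquad \Sigma_i=\tfrac1KX_i'X_i,\qquad P_i=\mathrm{Top}_d(\Sigma_i),\qquad a_i=(\Sigma_iP_i)^+\mu_i,$$
where $+$ denotes the pseudo-inverse. The first identity below is the truncated-inverse form of the weights used by Malik et al. (2018).

**Lemma 3.1.** *If $X_i$ has rank at least $d$ and $a_i'\mu_i\neq1$, then for the neighbors $x_j$ of $x_i$,*
$$w_{ij}=\frac{1-a_i'(x_j-x_i)}{K(1-a_i'\mu_i)},\qquad \sum_jw_{ij}(x_j-x_i)=\frac{(I-P_i)\mu_i}{1-a_i'\mu_i}.$$

The weights therefore cancel the part of the mean shift $\mu_i$ that lies in the range of $P_i$. To see what this range is, let $\mathrm{II}$ be the second fundamental form of $\mathcal M$ and let $H=\operatorname{tr}\mathrm{II}$. Define a symmetric operator on $T_x\mathcal M$ by
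$$\Theta=\frac{\nabla^2p}{p}-\frac12\langle H,\mathrm{II}\rangle .$$

**Lemma 3.2.** *Let $\eta$ have density $p$ conditioned on $|\eta-x|<r$, and let $z$ be the tangential component of $(\eta-x)/r$. Uniformly in $x$,*
$$\mathbb E\,zz'=s_r(x)I+\frac{r^2}{c_m}\Theta(x)+O(r^3),$$
*where $s_r(x)=1/(m+2)+O(r^2)$ is a scalar.*

Expansions of this kind are known; see Wu and Wu (2018) and, for the curvature term, Álvarez-Vizoso et al. (2018). We include a derivation to fix the constants.

The lemma suggests the answer to our question. The systematic anisotropy of a rescaled neighborhood has order $h^2$, and its random anisotropy has order $K^{-1/2}$. Their ratio is measured by
$$\tau_N=h^2\sqrt{K/c_m}\asymp\big(K/N^{4/(m+4)}\big)^{(m+4)/(2m)}.$$
For small $\tau_N$ we expect $P_i$ to be a uniformly random tangential projection, and for large $\tau_N$ we expect it to follow $\Theta$. Since $P_i$ and $\mu_i$ come from the same points, and the noise in $\mu_i$ can be much larger than its mean, replacing $P_i$ by its expectation requires proof.

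## 4. Theoretical results

We make two assumptions.

- **(B1)** For some $\gamma>0$, $\;N^{1/(m+1)+\gamma}\le K\le N^{1-\gamma}$.
- **(B2)** $\tau_N\to\tau\in[0,\infty]$. If $\tau=\infty$, then $\lambda_d(\Theta(x))>\lambda_{d+1}(\Theta(x))$ for almost every $x$.

Let $G$ be a GOE matrix on $T_x\mathcal M$. That is, $G$ is symmetric, with independent centered Gaussian entries of variance $2$ on the diagonal and $1$ above it. Define
$$\Pi_\tau(x)=\begin{cases}\dfrac dm\,I,&\tau=0,\\[2mm] \mathbb E\,\mathrm{Top}_d\big(G+\tau p(x)^{-2/m}\Theta(x)\big),&0<\tau<\infty,\\[1mm] \mathrm{Top}_d(\Theta(x)),&\tau=\infty.\end{cases}$$
The limit operator is
$$\mathcal Lf=p^{-2/m}\Big(\Delta f+2\big\langle(I-\Pi_\tau)\nabla\log p,\nabla f\big\rangle\Big),$$
acting in $L^2(p)$ with domain $H^2(\mathcal M)$. As shown in the proof, $\mathcal L^*\mathcal L$ has discrete spectrum $0=\nu_0<\nu_1\le\nu_2\le\cdots$. Let $\varphi_0,\varphi_1,\dots$ be orthonormal eigenfunctions. On the sample, put
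$$A=\frac{2(m+2)}{h^2}(I-W),$$
and let $0=\hat\nu_0\le\hat\nu_1\le\cdots$ be the eigenvalues of $A'A$.

**Theorem 4.1.** *Assume (B1) and (B2). For each fixed $k\geq1$, $\hat\nu_k\to\nu_k$ in probability. Suppose also that $\nu_k<\nu_{k+1}$. Let $y_1,\dots,y_N\in\mathbb R^k$ be the rows of a matrix of orthonormal eigenvectors for $\hat\nu_1,\dots,\hat\nu_k$, and let $\varphi=(\varphi_1,\dots,\varphi_k)'$. Then, with the minimum taken over orthogonal $k\times k$ matrices,*
$$\min_{O}\ \frac1N\sum_{i=1}^N\big|\sqrt N\,y_i-O\varphi(x_i)\big|^2\to0\quad\text{in probability}.$$

The case $k=d$ describes the output of LDR-LLE. The proof is in Appendix A.3.

For $\tau=0$ the operator is
$$\mathcal L=p^{-2/m}\Big(\Delta+2\Big(1-\frac dm\Big)\nabla\log p\cdot\nabla\Big).$$
The expression in the outer parentheses is the generator of the diffusion map with $\alpha=d/m$. The prefactor comes from the varying radius of the neighborhoods. This limit depends only on the intrinsic metric and the density. Each additional output dimension removes another fraction $1/m$ of the density drift, although the algorithm estimates neither $m$ nor $p$.

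For $\tau=\infty$, consider a region where $H=0$. There the drift is proportional to the component of $\nabla p$ orthogonal to the leading $d$ eigenvectors of $\nabla^2p$. This is the projected gradient that defines the $d$-dimensional ridges of a density (Genovese et al., 2014; see also Ozertem and Erdogmus, 2011). Where $H\ne0$, the embedding also takes part in choosing the directions.

The theorem does not cover manifolds with boundary, or values of $K$ below (B1). We do not claim that the exponent $1/(m+1)$ is optimal.

## 5. An example

The difference between the regimes is visible in the output itself. We take $m=2$ and $d=1$, so that the transition is at $K\asymp N^{2/3}$.

**Theorem 5.1.** *There are a flat two-dimensional torus $\Omega$, a smooth positive density on $\Omega$, and a smooth family of isometric embeddings $\iota_\delta:\Omega\to\mathbb R^6$, $|\delta|<\delta_0$, with the following property. Draw one sample of size $N$ from $\Omega$. Let $Y(\delta,K)$ be the one-dimensional output of LDR-LLE on its image under $\iota_\delta$. Put $K_1=\lceil N^{1/2}\rceil$ and $K_2=\lceil N^{3/4}\rceil$. For every fixed $0<\delta<\delta_0$, in probability,*
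$$|Y(\delta,K_1)'Y(-\delta,K_1)|\to1,\qquad Y(\delta,K_2)'Y(-\delta,K_2)\to0,\qquad Y(\delta,K_1)'Y(\delta,K_2)\to0 .$$

The outputs are centered unit vectors, so these inner products are sample correlations. With $K_1$ neighbors, bending has no effect on the limit. With $K_2$ neighbors, an arbitrarily small smooth bending produces an uncorrelated output. The relevant spectral gaps of the limit operators do not shrink with $\delta$, so this instability comes from the truncation. The proof is in Appendix A.4.

## Appendix A. Proofs

Constants $c,C$ and implied constants may depend on $\mathcal M$, $p$ and the sequence $K=K_N$. They do not depend on $N$, on the point $x$, or on the functions and vectors being estimated.

### A.1 Proof of Lemma 3.1

Let $U_1L_1V_1'$ be the rank-$d$ truncated SVD of $X_i$. Then $U_1=X_iV_1L_1^{-1}$, so
$$U_2U_2'\mathbf 1=\mathbf 1-X_iV_1L_1^{-2}V_1'X_i'\mathbf 1=\mathbf 1-X_ia_i.$$
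The entries of this vector sum to $K(1-a_i'\mu_i)$, which gives the first identity. The second follows from $X_i'(\mathbf 1-X_ia_i)=K(\mu_i-\Sigma_ia_i)$ and $\Sigma_ia_i=P_i\mu_i$. ∎

### A.2 Proof of Lemma 3.2

Write $\mathcal M$ near $x$ as a graph over its tangent space, and decompose $(\eta-x)/r=z+n$. Then
$$n=\tfrac r2\mathrm{II}(z,z)+O(r^2).\tag{1}$$
Put $g=\nabla\log p(x)$. Define $\mathrm{III}$ by $v'\mathrm{III}\,v=\sum_l|\mathrm{II}(v,e_l)|^2$, for an orthonormal tangent basis $(e_l)$. The volume element of the graph at $v=rz$ is $1+\frac12v'\mathrm{III}\,v+O(r^3)$. Hence $z$ has density
$$q(z)\propto1+r\,g'z+\tfrac{r^2}2z'\big(\nabla^2p/p+\mathrm{III}\big)z+O(r^3)\tag{2}$$
on the set $|z|^2+|n|^2<1$. This set is star-shaped, with radius
$$1-\tfrac{r^2}8|\mathrm{II}(\theta,\theta)|^2+O(r^3)\tag{3}$$
in the unit direction $\theta$. The normalizing constant in (2) is $\omega_m(1+O(r^2))$.

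Write $\equiv$ for equality up to a multiple of $I$. For symmetric $B$, the standard moments of the uniform laws on the ball and the sphere give
$$\mathbb E_{\rm ball}\big[zz'\,(z'Bz)\big]=\frac{2B+(\operatorname{tr}B)I}{c_m},\qquad m\,\mathbb E_{\rm sphere}\big[\theta\theta'(\theta'B\theta)^2\big]\equiv\frac{4(\operatorname{tr}B)B+8B^2}{c_m}.\tag{4}$$
The linear term in (2) is odd and contributes $O(r^3)$ to $\mathbb Ezz'$. Up to scalars, the quadratic term contributes $r^2(\nabla^2p/p+\mathrm{III})/c_m$. Applying (4) to each normal component of $\mathrm{II}$, we see that the change of domain (3) contributes $-r^2(\frac12\langle H,\mathrm{II}\rangle+\mathrm{III})/c_m$. The two terms $\mathrm{III}$ cancel. The term of order zero is $I/(m+2)$. ∎

### A.3 Proof of Theorem 4.1

The proof has six steps. The first two compute the expected drift of one row of $W$. The next two control the asymmetry of $W$ and the fluctuations of the drift. The last two prove convergence of the resolvent and of the singular vectors.

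Put $\sigma=h+\sqrt{(\log N)/K}$. By (B1), there is $c>0$ with
$$h\le\sigma\le\sigma^2/h=O(N^{-c}).\tag{5}$$

**Step 1. One neighborhood.** In Steps 1 and 2, replace the sample by a Poisson process of intensity $Np$. Fix $x\in\mathcal M$, and let $r=r(x)$ be the distance to the $(K+1)$-th nearest point other than $x$, with $r=\infty$ if there is none. Given a finite $r$, the $K$ neighbors, taken in random order, are independent with the law of Lemma 3.2. Write $(\eta_j-x)/r=z_j+n_j$ as in A.2.

Let $\mu$ and $\Sigma$ be the empirical mean and second moment of the vectors $z_j+n_j$. Let $\bar z$ and $\Sigma_0$ be those of the $z_j$. Let $E_x$ be the event that
$$\Big|\frac r{\bar r(x)}-1\Big|\le C\sigma,\quad|\mu|\le C\sigma,\quad\Big\|\Sigma_0-\frac I{m+2}\Big\|\le C\sigma,\quad\Big\|\frac1K\sum_jn_jz_j'\Big\|\le Ch\sigma .\tag{6}$$
A ball of radius $r$ has $p$-mass $p(x)\omega_mr^m(1+O(r^2))$, so the Poisson Chernoff bound controls the first inequality. By (1)–(3), $\mathbb Ez=O(r)$, $|n|=O(r)$ and $\mathbb Enz'=O(r^2)$, so Hoeffding's inequality controls the others. For large $C$ we get $\mathbb P(E_x^c)=O(N^{-10})$.

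The weights do not change when a neighborhood is rescaled. On $E_x$ we have $\lambda_d(\Sigma)\geq c$. Writing $P=\mathrm{Top}_d(\Sigma)$ and $\pi_x$ for the tangential projection, Lemma 3.1 gives
$$w_j=\frac{1+O(\sigma)}K,\qquad r^2\sum_jw_jz_jz_j'=\frac{\bar r(x)^2}{m+2}\big(I+O(\sigma)\big),\tag{7}$$
$$\sum_jw_jz_j=\bar z-\pi_xP\mu+O(\sigma^3).\tag{8}$$
Define the rescaled drift and its mean by
$$\beta(x)=\frac{2(m+2)}{h^2}\,r\sum_jw_jz_j\ \text{ on }E_x,\qquad\beta(x)=0\ \text{ off }E_x,\qquad b_N(x)=\mathbb E\beta(x).$$
Then $|\beta(x)|\le C\sigma/h$, and $\beta(x)$ depends only on the points within distance $Ch$ of $x$.

**Step 2. The mean drift.** We claim that the $b_N$ are uniformly bounded and that
$$b_N\to b:=2p^{-2/m}(I-\Pi_\tau)\nabla\log p\quad\text{almost everywhere}.\tag{9}$$
Condition on a value of $r$ that satisfies the first inequality of (6). All estimates in this step are uniform in such $r$. Put
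$$P_0=\mathrm{Top}_d(\Sigma_0),\qquad\Gamma=\lambda_d(\Sigma_0)-\lambda_{d+1}(\Sigma_0),$$
and extend $P_0$ by zero on the normal space.

*(a) Small gaps are unlikely.* We show that
$$\mathbb P(\Gamma\le t)\le CKt.\tag{10}$$
We may assume $Kt\le1$. Write $K\Sigma_0=Z+B$ with $Z=\sum_{j\le m+1}z_jz_j'$, and condition on the remaining points, which determine $B$. The joint density of $z_1,\dots,z_{m+1}$ is at most a constant times the standard Gaussian density. The density of $Z$ is therefore at most a constant times the Wishart density with $m+1$ degrees of freedom. The latter is proportional to $e^{-\operatorname{tr}Z/2}$ on the positive cone. So $Z$ has bounded density, and it also has bounded support.

If $\Gamma\le t$, then $Z$ is within distance $Kt$ of the zero set of the nonzero polynomial $Z\mapsto\operatorname{disc}(Z+B)$, the discriminant of the characteristic polynomial. Wongkew (1993) proved that, inside a ball and for $s\le1$, the $s$-neighborhood of the zero set of a nonzero polynomial has volume at most $Cs$. His constant depends only on the dimension, the degree and the radius. This proves (10). In particular, $\Gamma>0$ almost surely.

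*(b) The law of $P_0$.* By (4), for traceless $B$ the variance of $z'Bz$ tends to $2\operatorname{tr}(B^2)/c_m$, while $\operatorname{Var}\operatorname{tr}(GB)=2\operatorname{tr}(B^2)$. Lemma 3.2 and the central limit theorem for bounded triangular arrays give
$$\sqrt{Kc_m}\,\Sigma_0\equiv G_N+\tau_N\big(p^{-2/m}\Theta+o(1)\big),$$
where $G_N$ converges in law to the traceless part of $G$.

The map $\mathrm{Top}_d$ is unchanged by adding scalars and by positive scaling. It is continuous wherever $\lambda_d>\lambda_{d+1}$. For finite $\tau$, the limiting matrix has simple spectrum almost surely. For $\tau=\infty$, divide by $\tau_N$ and use (B2). In both cases,
$$\mathbb EP_0\to\Pi_\tau(x)\quad\text{for almost every }x.\tag{11}$$
For $\tau=0$ we used that $\mathbb E\,\mathrm{Top}_d(G)$ is orthogonally invariant and has trace $d$. The same argument shows that, when $\tau>0$, $\Gamma/h^2$ converges in law to a strictly positive limit for almost every $x$.

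*(c) The dependence between $P_0$ and $\bar z$.* By (2) and (3),
$$\int\Big|\frac{q(z)-q(-z)}2-r\,(g'z)\,q(z)\Big|\,dz=O(r^2).$$
Thus every even matrix-valued function $F$ with $\|F\|\le1$ satisfies
$$\mathbb E[F(z)z]=r\,\mathbb E[F(z)zz']g+O(r^2).$$
The projection $P_0$ is an even function of each $z_j$ separately. Apply the identity to each $z_j$ with the others fixed, and average over $j$. This gives
$$\mathbb E[(I-P_0)\bar z]=r\,\mathbb E[(I-P_0)\Sigma_0]g+O(r^2)=\frac r{m+2}(I-\mathbb EP_0)g+O(h\sigma).\tag{12}$$

*(d) Replacing $P$ by $P_0$.* Work on $E_x$ and put $\zeta=h\sigma$. The off-diagonal blocks of $\Sigma$ are $O(\zeta)$, and its normal block is $O(h^2)$. Let $e_T+e_\perp$ be one of the leading $d$ unit eigenvectors of $\Sigma$, with eigenvalue $\lambda$. By interlacing, $\lambda\ge\lambda_d(\Sigma_0)\ge c$.

The normal part of the eigenvalue equation gives $|e_\perp|\le C\zeta$. The tangential part then gives $|(\lambda-\Sigma_0)e_T|\le C\zeta^2$, and hence $|(I-P_0)e_T|\le C\zeta^2/\Gamma$. Since $P$ and $P_0$ have equal rank,
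$$\|P-P_0\|=\|(I-P_0)P\|\le C\min\{1,\ \zeta+\zeta^2/\Gamma\}.\tag{13}$$

If $\tau=0$, split according to whether $\Gamma\le\zeta/\sqrt K$. By (10) and (13),
$$\mathbb E\big[1_{E_x}|(P-P_0)\mu|\big]\le C\sqrt K\,\zeta\sigma\le Ch\Big(\tau_N+\frac{\log N}{\sqrt K}\Big)=o(h),$$
uniformly in $x$. If $\tau>0$, then $\sigma=O(h)$, so the same expectation is uniformly $O(h)$. In that case $\zeta^2=O(h^4)$, and (b) and (13) show that it is $o(h)$ for almost every $x$.

Finally, $\pi_xP_0\mu=P_0\bar z$, and $\sigma^3=o(h)$ by (5). Combine (8), (11) and (12) with the last estimates, and integrate over $r$. Inserting or removing $1_{E_x}$ in (12) costs $O(N^{-10})$ after this integration. The claim (9) and the uniform bound follow.

**Step 3. Comparison with a symmetric Laplacian.** The Poisson process has exactly $N$ points with probability at least $cN^{-1/2}$. An event whose Poisson failure probability is $O(N^{-2})$ therefore has probability tending to one for the original sample. By the Mecke formula and the Chernoff bound, this applies to the following two events.

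- $E_{x_i}$ holds for every $i$.
- For a given constant $C_1$ and every $i$, at most $CK\sigma$ points satisfy $\big||x_j-x_i|/\bar r(x_i)-1\big|\le C_1\sigma$.

For the second event, the expected count is $O(K\sigma)$, and $K\sigma\gg\log N$.

We also use Theorem 2 of García Trillos et al. (2020). With probability tending to one, $\mathcal M$ has a partition into sets $V_i$ of $p$-mass $1/N$, with $V_i$ within distance $C(\log N)^{3/4}N^{-1/m}=o(h)$ of $x_i$. In particular, a ball centered on $\mathcal M$ whose radius is a fixed multiple of $h$ contains $\asymp K$ sample points. From now on we work with the original sample, on these events.

Give $\mathbb R^N$ the inner product $\langle u,v\rangle=N^{-1}\sum u_iv_i$ and its norm $\|\cdot\|$. The map $Ju=\sum u_i1_{V_i}$ is an isometry into $L^2(p)$. Write $f|_X$ for the vector of values of $f$ on the sample.

Write $i\sim j$ when each of $x_i,x_j$ is a neighbor of the other, and define
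$$(Su)_i=\frac{2(m+2)}{Kh^2}\sum_{j\sim i}(u_i-u_j),\qquad\|u\|_+^2=\langle u,(I+S)u\rangle.$$
Fix a constant $\rho\ge3$ with $\rho h\ge2\max_ir(x_i)$. For $s=1,2$, put
$$D_s(u)^s=\frac1{NK}\sum_{|x_i-x_j|\le\rho h}|u_i-u_j|^s.$$
We claim that
$$D_2(u)\le Ch\|u\|_+,\qquad\|(A-S)u\|\le C\frac\sigma h\|u\|_+.\tag{14}$$

For the first inequality, choose $c_0>0$ so that distinct points within distance $c_0h$ are mutual neighbors. Join a pair at distance at most $\rho h$ by a chain of boundedly many balls of radius $c_0h/4$, with consecutive centers within $c_0h/2$. Pick a sample point uniformly and independently from each ball, and apply Cauchy–Schwarz along the resulting path. A given edge is an end edge for $O(K)$ pairs, each time with probability $O(1/K)$. It is an inner edge for $O(K^2)$ pairs, each time with probability $O(1/K^2)$. Its total weight is bounded, which proves the inequality.

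For the second, write
$$((A-S)u)_i=\frac{2(m+2)}{h^2}\sum_jt_{ij}(u_i-u_j),\qquad t_{ij}=w_{ij}-K^{-1}1_{i\sim j}.$$
By (7), $t_{ij}=O(\sigma/K)$ for mutual neighbors. If $x_j$ is a neighbor of $x_i$ but not conversely, then $t_{ij}=O(1/K)$ and $r(x_j)\le|x_i-x_j|<r(x_i)$. As $\bar r(x_j)=\bar r(x_i)(1+O(h))$, each point then lies in the thin shell around the other that was counted above, provided $C_1$ is large. All row and column sums of $|t_{ij}|$ are therefore $O(\sigma)$.

Let $\mathcal E_i=K^{-1}\sum_{|x_l-x_i|\le\rho h}(u_i-u_l)^2$. Averaging the triangle inequality over the neighbors of $x_i$ gives $(u_i-u_j)^2\le2(\mathcal E_i+\mathcal E_j)$ whenever $t_{ij}\ne0$. By Cauchy–Schwarz,
$$\|(A-S)u\|^2\le\frac{C\sigma}{h^4N}\sum_{i,j}|t_{ij}|(\mathcal E_i+\mathcal E_j)\le\frac{C\sigma^2}{h^4}D_2(u)^2.$$
This completes the proof of (14).

We will also need an interpolation of the kind used by Burago et al. (2014). Put
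$$\tilde u=\sum_ju_j\phi_j,\qquad\phi_j(x)=\frac{(1-|x-x_j|/h)_+}{\sum_l(1-|x-x_l|/h)_+}.$$
Here $\sum\phi_j=1$, $0\le\phi_j\le C/K$ and $|\nabla\phi_j|\le C/(Kh)$. On $V_i$ we have $\tilde u-u_i=\sum(u_j-u_i)\phi_j$ and $\nabla\tilde u=\sum(u_j-u_i)\nabla\phi_j$. Hence
$$\|\tilde u-Ju\|_{L^s}+h\|\nabla\tilde u\|_{L^s}\le CD_s(u),\qquad s=1,2.\tag{15}$$

**Step 4. Cancellation of the random drift.** Let $\xi_i=\beta(x_i)-b_N(x_i)\in\mathbb R^D$. We claim that, with probability tending to one, all $y\in\mathbb R^N$ satisfy
$$\Big|\frac1N\sum_i\xi_iy_i\Big|\le C\sigma\log^2\!N\,\Big(\|Jy\|_{L^1}+\frac{D_1(y)}h\Big).\tag{16}$$
The argument is a version of the multiscale Poincaré inequality of stochastic homogenization (Armstrong et al., 2019).

Let $s_l=2^lh$ for $0\le l\le l_*$, stopping when $s_l$ reaches a small fixed constant. Let $\mathcal Q_l$ be the Voronoi partition of a deterministic maximal $s_l$-separated subset of $\mathcal M$. Its cells have diameter at most $2s_l$ and volume $\asymp s_l^m$.

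Return briefly to the Poisson process. Let $Q$ be a deterministic set of diameter $O(s_l)$, and cut it by $\mathcal Q_0$ into $O((s_l/h)^m)$ pieces. The sum of the $\xi_i$ over one piece has mean zero, by the Mecke formula. It is bounded by $C\sigma/h$ times a Poisson variable of mean $O(K)$, so its subexponential norm is $O(K\sigma/h)$. It depends only on points within $Ch$ of the piece. These sums can therefore be divided into boundedly many families, each consisting of independent variables. Bernstein's inequality gives, with probability $1-O(N^{-10})$,
$$\Big|\frac1N\sum_{x_i\in Q}\xi_i\Big|\le C\frac\sigma h\,s_l^m\Big(\frac h{s_l}\Big)^{m/2}\log N\le C\sigma s_l^{m-1}\log N.\tag{17}$$
The last inequality uses $m\ge2$. There are $O(N)$ cells and nonempty intersections of cells from consecutive partitions. So (17) holds for all of them at once, and it transfers to the original sample as in Step 3.

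Let $F_l$ be the function that equals, on each cell of $\mathcal Q_l$, the average of $\tilde y$ over that cell. Decompose
$$y_i=\big(y_i-F_0(x_i)\big)+\sum_{l<l_*}(F_l-F_{l+1})(x_i)+F_{l_*}(x_i).$$
The value $F_0(x_i)$ is a convex combination of the $y_j$ with $|x_j-x_i|\le3h$, with coefficients $O(1/K)$. The first term thus contributes at most $C(\sigma/h)D_1(y)$ to (16).

The function $F_l-F_{l+1}$ is constant on each intersection of two cells. The Poincaré inequality bounds this constant by $Cs_l^{1-m}\int_B|\nabla\tilde y|$, where $B$ is a ball of radius $Cs_l$ containing both cells. These balls have bounded overlap. By (17), each level contributes at most $C\sigma\log N\,\|\nabla\tilde y\|_{L^1}$. The last term contributes at most $C\sigma\log N\,\|\tilde y\|_{L^1}$. Since $l_*=O(\log N)$, (15) gives (16).

**Step 5. An approximate inverse.** We have $\mathcal L=p^{-2/m}\Delta+b\cdot\nabla$, with $b$ bounded and measurable. The map $1-\mathcal L:H^2\to L^2$ is a compact perturbation of the isomorphism $p^{-2/m}(1-\Delta)$, so it has index zero. Solutions of $\mathcal Lf=f$ or $\mathcal Lf=0$ lie in every $W^{2,s}$, $s<\infty$, by elliptic regularity. The strong maximum principle for $W^{2,m}$ solutions (Gilbarg and Trudinger, 2001, Theorem 9.6) shows that they are zero in the first case and constant in the second. Hence $R=(1-\mathcal L)^{-1}$ is bounded from $L^2$ to $H^2$, and compact on $L^2$. We show that
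$$\|J(I+A)^{-1}J^*-R\|\to0\quad\text{in probability}.\tag{18}$$

Take $v\in\mathbb R^N$ and put $F=RJv$. Let $\ell=h\log N$, and let $f$ be the spectral projection of $F$ onto the eigenvalues of $-\Delta$ that are at most $\ell^{-2}$. Then
$$\|f\|_{H^2}+\|F\|_{H^2}\le C\|v\|,\qquad\|f\|_{H^3}\le C\ell^{-1}\|v\|,\qquad\|F-f\|_{H^1}\le C\ell\|v\|.$$
Let $f^*_k(i)$ be the maximum of $|f|,|\nabla f|,\dots,|\nabla^kf|$ on the geodesic ball $B(x_i,2\rho h)$. The rescaled Sobolev inequality gives, for a tensor field $T$,
$$\sup_{B(x_i,2\rho h)}|T|^2\le Ch^{-m}\sum_{j\le m}h^{2j}\int_{B(x_i,4\rho h)}|\nabla^jT|^2 .$$
Each point of $\mathcal M$ lies in $O(Nh^m)$ of these balls, and $h^j\|f\|_{H^{k+j}}\le C\|f\|_{H^k}$. Summing over $i$ yields
$$\|f_2^*\|\le C\|v\|,\qquad h\|f_3^*\|\le\frac{C\|v\|}{\log N}.\tag{19}$$

Taylor's formula in graph coordinates at $x_i$, together with (7), gives
$$-(Af|_X)_i=(p^{-2/m}\Delta f)(x_i)+\big(b_N(x_i)+\xi_i\big)'\nabla f(x_i)+O\big(\sigma f_2^*(i)+hf_3^*(i)\big).\tag{20}$$
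On $V_i$, the functions $f$, $\nabla f$ and $p^{-2/m}\Delta f$ differ from their values at $x_i$ by $O(hf^*_3(i))$. Moreover,
$$\|J(b_N|_X)-b\|_{L^{2m}}\to0\quad\text{in probability}.\tag{21}$$
To see this, approximate $b$ in $L^{2m}(p)$ by a continuous field $b_0$. Then $J(b_0|_X)\to b_0$ uniformly. Since $b_N$ is deterministic, the expectation of $N^{-1}\sum_i|b_N(x_i)-b_0(x_i)|^{2m}$ is $\|b_N-b_0\|^{2m}_{L^{2m}(p)}$. By (9), this tends to $\|b-b_0\|^{2m}_{L^{2m}(p)}$, which is arbitrarily small.

Now combine (19)–(21), Hölder's inequality, and the Sobolev bound $\|\nabla f\|_{L^{2m/(m-1)}}\le C\|v\|$. We obtain
$$(I+A)f|_X=J^*(1-\mathcal L)f-\big(\xi_i'\nabla f(x_i)\big)_i+o_{\mathbb P}(1)\|v\|.$$
Here and below, the error is measured in $\|\cdot\|$ and is uniform in $v$. Since $(1-\mathcal L)F=Jv$, this becomes
$$(I+A)f|_X=v+e+o_{\mathbb P}(1)\|v\|,\qquad e=J^*\big(p^{-2/m}\Delta(F-f)\big)-\big(\xi_i'\nabla f(x_i)\big)_i.\tag{22}$$

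The vector $e$ need not be small in $\|\cdot\|$, but it satisfies
$$|\langle e,u\rangle|\le C\sigma\log^2\!N\,\|v\|\,\|u\|_+\quad\text{for all }u.\tag{23}$$
For its first part, write $Ju=(Ju-\tilde u)+\tilde u$ and integrate by parts against $\tilde u$. By (14) and (15), the result is at most $C(h+\ell)\|v\|\|u\|_+$. For its second part, let $y_i$ be $u_i$ times one ambient coordinate of $\nabla f(x_i)$. For $|x_i-x_j|\le\rho h$,
$$|y_i-y_j|\le C\big(|u_i-u_j|+h|u_i|\big)f_2^*(i).$$
Cauchy–Schwarz, (14) and (19) give $\|Jy\|_{L^1}+D_1(y)/h\le C\|v\|\|u\|_+$. Applying (16) to each coordinate proves (23).

We remove $e$ with the corrector $\chi=(I+S)^{-1}e$. Since $\|\chi\|_+^2=\langle e,\chi\rangle$, (23) and (14) give
$$\|\chi\|_+\le C\sigma\log^2\!N\,\|v\|,\qquad\|(A-S)\chi\|\le C\frac{\sigma^2}h\log^2\!N\,\|v\|.$$
Both are $o(1)\|v\|$ by (5). The second bound is the source of the exponent $1/(m+1)$ in (B1).

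The linear map $\Psi v=f|_X-\chi$ therefore satisfies
$$\|(I+A)\Psi-I\|\to0,\qquad\|J\Psi-RJ\|\to0$$
in probability. As $I+A$ is square, it is invertible with probability tending to one, and $\|J(I+A)^{-1}-RJ\|\to0$. The orthogonal projections $JJ^*$ converge strongly to the identity, because the sets $V_i$ shrink. Since $R$ is compact, $\|RJJ^*-R\|\to0$. This proves (18).

**Step 6. Singular vectors.** For a bounded operator $T$, define
$$\mathcal F(T)=T\big[T^*T+(1-T)^*(1-T)\big]^{-1}T^*.$$
The operator in brackets is at least $\frac12$, so $\mathcal F$ is continuous in operator norm. Since $\mathcal LR=R-1$, substituting $f=Ru$ in the form $\|f\|^2+\|\mathcal Lf\|^2$ shows that $\mathcal F(R)=(1+\mathcal L^*\mathcal L)^{-1}$. This operator is compact, and $\ker\mathcal L$ consists of the constants. So the spectrum is as described in Section 4.

The same calculation on the range of $J$ gives
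$$\mathcal F\big(J(I+A)^{-1}J^*\big)=J(I+A'A)^{-1}J^*.$$
By (18),
$$\big\|J(I+A'A)^{-1}J^*-(1+\mathcal L^*\mathcal L)^{-1}\big\|\to0\quad\text{in probability}.$$
Norm convergence of these compact positive operators implies convergence of their ordered eigenvalues. It also implies convergence of the spectral projection of every isolated group of nonzero eigenvalues. Finally, $\|J(\varphi_j|_X)-\varphi_j\|_{L^2}\to0$ in probability, by the approximation used for (21). Both assertions follow. ∎

### A.4 Proof of Theorem 5.1

We first construct the embeddings, and then compare their limit operators.

Fix a small $\varepsilon>0$. Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$, with coordinates $(\theta,t)$ and metric $d\theta^2+dt^2/(1-\varepsilon)$. Take $p\propto e^\psi$, where $\psi=\varepsilon\cos2\theta$.

Choose $c$ so that $\kappa(\theta)=(c+2p_{\theta\theta}/p)^{1/2}$ has mean one. Since $p_{\theta\theta}/p=-4\varepsilon\cos2\theta+O(\varepsilon^2)$, this is possible, with $c=1+O(\varepsilon^2)$. Let $\gamma_1(\theta)$ be the unit-speed plane curve with curvature $\kappa$. Its tangent turns by $\pi$ over every interval of length $\pi$. The curve is therefore closed, and it is strictly convex.

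For the second factor take
$$\gamma_2(t)=\frac1{\sqrt{1-\varepsilon}}\Big(\sqrt{1-s^2}\cos t,\ \sqrt{1-s^2}\sin t,\ \frac s2\cos2t,\ \frac s2\sin2t\Big),\qquad0<s<1.$$
This embedded curve has speed $(1-\varepsilon)^{-1/2}$ and squared curvature $(1-\varepsilon)(1+3s^2)$. For small $\varepsilon$ we have $1-\varepsilon<c<4(1-\varepsilon)$. So, for small $|\delta|$, we can choose $s=s(\delta)$ smoothly to make the squared curvature $c+\delta$.

The product $\iota_\delta=(\gamma_1,\gamma_2)$ is an isometric embedding. In the orthonormal coordinate frame, $\langle H,\mathrm{II}\rangle=\operatorname{diag}(\kappa^2,c+\delta)$, and therefore
$$\Theta=-\tfrac12\operatorname{diag}(c,\ c+\delta).$$
Both $K_1$ and $K_2$ satisfy (B1). They give $\tau=0$ and $\tau=\infty$ respectively, and (B2) holds for $\delta\ne0$. The limit operator is
$$\mathcal L=p^{-1}\big(\partial_\theta^2+(1-\varepsilon)\partial_t^2+2(1-\alpha)\psi_\theta\partial_\theta\big),$$
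where $\alpha=\frac12$ for $K_1$, $\alpha=1$ for $K_2$ with $\delta>0$, and $\alpha=0$ for $K_2$ with $\delta<0$.

Up to a constant factor, the Rayleigh quotient of $\mathcal L^*\mathcal L$ is
$$\frac{\int e^{-\psi}\big(f_{\theta\theta}+(1-\varepsilon)f_{tt}+2(1-\alpha)\psi_\theta f_\theta\big)^2\,d\theta\,dt}{\int e^\psi f^2\,d\theta\,dt}.$$
At $\varepsilon=0$, the first positive eigenvalue is $1$, with eigenfunctions $\cos\theta,\sin\theta,\cos t,\sin t$. The next eigenvalue is $4$. The forms are analytic in $\varepsilon$, so first-order perturbation theory applies (Kato, 1995, Chapter VII). The symmetries $\theta\mapsto-\theta$, $t\mapsto-t$ and $\theta\mapsto\theta+\pi$ distinguish the four eigenfunctions. The first-order corrections are thus obtained by inserting each of them in the quotient.

For $\cos\theta$, the numerator has average $\frac12-2(1-\alpha)\varepsilon-\frac\varepsilon4$ and the denominator has average $\frac12+\frac\varepsilon4$, up to $O(\varepsilon^2)$. For $\sin\theta$ the corrections change sign. For $\cos t$ and $\sin t$ the quotient is $(1-\varepsilon)^2$. Up to $O(\varepsilon^2)$, the four eigenvalues are
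$$1-(5-4\alpha)\varepsilon,\qquad1+(5-4\alpha)\varepsilon,\qquad1-2\varepsilon,\qquad1-2\varepsilon .$$

The operator preserves Fourier modes in $t$. For $\alpha=0$ and $\alpha=\frac12$, the first of these eigenvalues is strictly the smallest, and its eigenfunction depends only on $\theta$. For $\alpha=1$, the last two are the smallest, with eigenfunctions of the form $a(\theta)\cos t$ and $a(\theta)\sin t$. These are orthogonal in $L^2(p)$ to every function of $\theta$.

Apply Theorem 4.1 with $k=1$ when $\alpha\in\{0,\frac12\}$, and with $k=2$ when $\alpha=1$. The outputs $Y(\pm\delta,K_1)$ approach the same function of $\theta$, up to sign. The output $Y(-\delta,K_2)$ also approaches a function of $\theta$. The output $Y(\delta,K_2)$ approaches the span of $a(\theta)\cos t$ and $a(\theta)\sin t$. The three limits follow from the law of large numbers. ∎
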